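# A Short Proof of the Finite Sample Breakdown Point Formula for the Stahel-Donoho and Maronna-Yohai Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points in $\mathbf{R}^d$, and let $c$ be the largest number of them on a hyperplane. For $\max\{0,2c-n\}\le 2k<n$, Zuo (2000) gave the joint replacement breakdown point of the Stahel-Donoho and the Maronna-Yohai location and scatter statistics built from the median and the modified median absolute deviation $\mathrm{MAD}_k$. We give a short, self-contained proof of this theorem in the same generality. One elementary boundedness lemma gives the lower bound. Applied to rescaled data, the same lemma shows that both scatter statistics and the $\mathrm{MAD}_k$ can be made to explode.

*AMS Classification:* Primary 62F35; Secondary 62G05, 62H12.

*Key words:* Breakdown point, affine equivariance, projection based statistics, median absolute deviation, rescaling.

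## 1 Introduction

The replacement breakdown point of Donoho (1982) and Donoho and Huber (1983) records how much of a sample must be altered to ruin an estimator. We use the version for a location statistic $T$ and a scatter statistic $V$ due to Davies (1987) and Tyler (1994). For a dataset $X=\{X_1,\dots,X_n\}$ in $\mathbf{R}^d$, with points always counted with multiplicity, put

$$b_m(T,V;X)=\sup_Z\Big\{\|V(X)^{-1/2}(T(Z)-T(X))\|+\mathrm{tr}\big(V(X)V(Z)^{-1}+V(X)^{-1}V(Z)\big)\Big\}.$$

Here $Z$ runs over the datasets obtained by replacing $m$ points of $X$, and $b_m=\infty$ if $T$, $V$ or $V^{-1}$ fails to exist at one of them. The *breakdown point* of $[T,V]$ and Tyler's *uniform breakdown point* of univariate location and scale statistics $\mu,\sigma$ are

$$\epsilon^*(T,V;X)=\min\Big\{\frac mn: b_m(T,V;X)=\infty\Big\},$$

$$\epsilon^{**}(\mu,\sigma;X)=\min\Big\{\frac mn:\sup_{\|a\|=1}b_m(\mu,\sigma^2;a'X)=\infty\Big\}.$$

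Both classes of statistics studied here are built from projections. For a dataset $Z$ write $\mu_a=\mu(a'Z)$ and $\sigma_a=\sigma(a'Z)$. The *outlyingness* of $v\in\mathbf{R}^d$ is

$$r(v)=\sup_{\|a\|=1}\frac{|a'v-\mu_a|}{\sigma_a}.$$

The Stahel-Donoho (S-D) statistics (Stahel (1981), Donoho (1982)) are

$$T=\frac1W\sum_i w_iZ_i,\qquad V=\frac1W\sum_i w_i(Z_i-T)(Z_i-T)',$$

where $w_i=w(r(Z_i))$ and $W=\sum_i w_i$. The function $w$ is positive and continuous on $[0,\infty)$, both $w(r)$ and $r^2w(r)$ are bounded, and $w(\infty)=0$.

The Maronna-Yohai (M-Y) statistics (Maronna and Yohai (1989), Tyler (1994)) are a minimizer $T$ of $r$ and a positive definite minimizer $V$ of

$$G(V)=\sup_{\|a\|=1}g\Big(\frac{\sigma_a^2}{a'Va}\Big).$$

The function $g$ is nonnegative and continuous on $(0,\infty)$, with $g(0^+)=g(\infty)=\infty$. Our arguments apply to every choice of minimizers. If some $\sigma_a$ vanishes, we read $x/0=\infty$ for $x>0$ and $g(0)=\infty$, and an identically infinite criterion defines no statistic. Remark 2.2 shows that the result does not depend on these conventions.

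The suprema above may be taken over all $a\neq0$, and $a'(AZ)=(A'a)'Z$. Hence, for equivariant $\mu$ and $\sigma$, both classes are *affine equivariant*. In particular $V(AZ)=AV(Z)A'$ for nonsingular $A$, which in the M-Y case is an identity between sets of minimizers.

Tyler (1994) bounded $\epsilon^*$ below by $\epsilon^{**}$ and proposed the scale $\mathrm{MAD}_k$ in order to raise the latter. Gather and Hilker (1997) proved that a suitably modified MAD gives the S-D statistics the maximal breakdown point for data in general position. Zuo (2000, Theorems 2.1 and 2.2) obtained the exact value for both classes without general position. Zuo (2003) and Zuo and Cui (2005) later treated related projection depth statistics, for data in general position.

The proof in Zuo (2000) has three parts. It first determines $\epsilon^{**}$, leaving the necessity of the contamination counts to the reader. It takes the lower bound on $\epsilon^*$ from Tyler's Theorem 3.1. For the upper bound it contaminates either a hyperplane or a suitably chosen remote site, and in the second case it evaluates the limiting outlyingness of that site to show that the site keeps a positive weight. Only the S-D case is written out. The M-Y statistics have no weights, so the last step does not carry over to them as it stands.

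In this note: (i) one lemma, proved from the definitions, gives the lower bounds on $\epsilon^*$ and $\epsilon^{**}$ together, so neither Tyler's theorem nor a separate computation of $\epsilon^{**}$ is needed; (ii) explosion is deduced from the same lemma by a change of scale, with no analysis of the outlyingness, the weights or the criterion $G$ under remote contamination; (iii) the S-D and M-Y statistics are both covered in full.

The main simplification is (ii), and several ingredients are borrowed. Passing from uniform bounds on $\mu_a,\sigma_a$ to bounds on $T,V$ is the idea of Donoho (1982) and Tyler (1994). The two kinds of contamination are those used by Zuo (2000). The count in the lower bound is familiar from the minimum volume ellipsoid (Lopuhaä and Rousseeuw (1991)). Maps that fix a hyperplane and stretch its normal underlie the universal upper bound of Davies (1987); see also Davies and Gather (2005). There such a map relates two contaminated versions of $X$. Here it takes the contaminated data into a family on which the statistics are already known to be bounded.

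## 2 Main results

Throughout, $\mu$ is the sample median Med and $\sigma=\mathrm{MAD}_k$, where $k$ is an integer with $0\le 2k<n$. If $D_{(1)}\le\dots\le D_{(n)}$ are the ordered absolute deviations of a univariate sample from its median, then

$$\mathrm{MAD}_k=\tfrac12\big(D_{(k+\lfloor (n+1)/2\rfloor)}+D_{(h)}\big),\qquad h=k+\lfloor n/2\rfloor+1 .$$

The parity of $n$ will play no role, because we need only

$$n/2<h\le n,\qquad \tfrac12D_{(h)}\le \mathrm{MAD}_k\le D_{(h)}. \tag{1}$$

Let $\delta_j(Z)$ be the width of the thinnest slab containing $j$ points of $Z$:

$$\delta_j(Z)=\min_{|J|=j}\ \min_{\|a\|=1}\ \max_{i,l\in J}\ a'(Z_i-Z_l).$$

The minimum is attained, so $\delta_j(Z)>0$ exactly when no $j$ points of $Z$ lie on a hyperplane. Also $\delta_j$ is continuous, since moving each point by at most $\eta$ changes it by at most $2\eta$.

**Lemma 2.1** *For $R,\delta>0$, let $\mathcal F(R,\delta)$ be the family of datasets $Z$ of size $n$ that have at least $h$ points in the ball $\|z\|\le R$ and satisfy $\delta_h(Z)\ge\delta$. On this family the S-D and M-Y statistics exist, and $\mu_a$, $\sigma_a$, $\sigma_a^{-1}$, $T$, $V$, $V^{-1}$ are bounded, uniformly in $Z$ and in the unit vector $a$.*

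PROOF: More than half of the numbers $a'Z_i$ lie in $[-R,R]$, hence so does their median. The $h$ points in the ball then give $D_{(h)}\le2R$. The slab $|a'z-\mu_a|\le D_{(h)}$ contains $h$ points, so $2D_{(h)}\ge\delta$. By (1),

$$|\mu_a|\le R,\qquad \delta/4\le\sigma_a\le2R. \tag{2}$$

Consequently, taking $a$ parallel to $v$ for the second inequality,

$$r(v)\le 4(\|v\|+R)/\delta,\qquad \|v\|\le R+2R\,r(v). \tag{3}$$

*S-D statistics.* By (3), each point in the ball has weight at least $w_0=\min_{[0,8R/\delta]}w>0$. Thus $w_0\le W\le n\sup w$. Also by (3), $w_i\|Z_i\|^2\le R^2\sup_{r\ge0}(1+2r)^2w(r)<\infty$. Therefore

$$\|T\|^2+\mathrm{tr}\,V=\frac1W\sum_iw_i\|Z_i\|^2$$

is bounded. For each unit $a$, one of the $h$ points in the ball has $|a'(Z_i-T)|\ge\delta/2$. So $a'Va\ge w_0\delta^2/(4W)$, which bounds $V^{-1}$.

*M-Y statistics.* By (3), $r(v)\le r(0)$ implies $\|v\|\le R+8R^2/\delta$. By (2), $G(I)$ is at most the maximum $K$ of $g$ on $[\delta^2/16,4R^2]$. Choose $L>1$ with $g>K$ outside $[1/L,L]$. Then $G(V)\le G(I)$ implies $1/L\le\sigma_a^2/a'Va\le L$ for all unit $a$, so the eigenvalues of $V$ lie in $[\delta^2/(16L),4R^2L]$. Both minimizations are thus confined to compact sets, of vectors and of positive definite matrices, that do not depend on $Z$. The minima are attained because $r$ and $G$, as suprema of continuous functions, are lower semicontinuous. □

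We can now prove Theorems 2.1 and 2.2 of Zuo (2000) together.

**Theorem 2.1** *Let $X$ be a dataset of size $n$ in $\mathbf{R}^d$, $d\ge1$, let $c$ be the largest number of its points on a hyperplane, and suppose that $\max\{0,2c-n\}\le2k<n$. Then, for both the S-D and the M-Y statistics based on* Med *and* $\mathrm{MAD}_k$,

$$\epsilon^*(T,V;X)=\epsilon^{**}(\mathrm{Med},\mathrm{MAD}_k;X)=\frac{\min\{h-c,\ n-h+1\}}{n}.$$

*This value is $\lfloor(n+2+2k-2c)/2\rfloor/n$ if $2k<c$, and $\lfloor(n+1-2k)/2\rfloor/n$ if $2k\ge c$.*

PROOF: The hypothesis gives $c<h\le n$. The two integer parts equal $h-c$ and $n-h+1$, and their difference is $2k-c$ or $2k-c+1$. So the last sentence follows from the displayed formula.

*Lower bound.* Let $m<\min\{h-c,n-h+1\}$. After $m$ replacements, at least $h$ original points remain, and any $h$ points include $c+1$ original ones. Hence $X$ and all its contaminated versions $Z$ belong to $\mathcal F(R,\delta)$ with $R=\max_i\|X_i\|$ and $\delta=\delta_{c+1}(X)>0$. Every contaminated version of $a'X$ is of the form $a'Z$. Lemma 2.1 therefore shows that $b_m(T,V;X)$ and $\sup_ab_m(\mu,\sigma^2;a'X)$ are finite.

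*Upper bound.* Let $m=\min\{h-c,n-h+1\}$.

Case (A): $m=h-c$. Take a hyperplane $H$, with unit normal $a$, that contains $c$ points of $X$, and move $m$ further points onto it. Then $h$ of the projections $a'Z_i$ coincide, so they equal $\mu_a$, and $\sigma_a=0$ by (1). Points off $H$ now have infinite outlyingness and weight zero, so the S-D scatter matrix is undefined or has $a'Va=0$. The M-Y scatter matrix is undefined because $G\equiv\infty$. All three pairs of statistics break down.

Case (B): $m=n-h+1<h-c$. Let $e=(1,0,\dots,0)'$, and obtain $Z^t$ by replacing any $m$ fixed points of $X$ with $te$. Rescale by putting

$$Y^t=A_t^{-1}Z^t,\qquad A_t=\mathrm{diag}(t,1,\dots,1).$$

As $t\to\infty$, $Y^t$ converges to a dataset $Y$ consisting of $m$ copies of $e$ and the orthogonal projections onto $e^\perp$ of the $h-1$ remaining original points.

Any $h$ points of $Y$ include a copy of $e$ and at least $h-m\ge c+1$ of these projections. Any $c+1$ original points affinely span $\mathbf{R}^d$, so their projections affinely span $e^\perp$, and together with $e$ they affinely span $\mathbf{R}^d$. Hence $\delta_h(Y)>0$. By continuity, all $Y^t$ with $t$ large lie in a single family $\mathcal F(R,\delta)$. By Lemma 2.1, $\sigma(e'Y^t)$ and $e'V(Y^t)e$ stay bounded away from zero. Equivariance now gives

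$$\sigma(e'Z^t)=t\,\sigma(e'Y^t)\to\infty,\qquad e'V(Z^t)e=t^2\,e'V(Y^t)e\to\infty$$

for both scatter statistics. Again all three pairs break down. □

**Remark 2.1** (i) The numbers $h-c$ and $n-h+1$ add up to $n-c+1$, and they differ by at most one when $k=\lfloor c/2\rfloor$. For $c<n$ this choice of $k$ therefore gives the breakdown point $\lfloor(n-c+1)/2\rfloor/n$. That is the largest value possible for an affine equivariant pair (Davies (1987), Tyler (1994)), and we recover Remark 2.3 of Zuo (2000).

(ii) Written in terms of $h$, the formula coincides with the known one for the minimum covariance determinant estimator based on $h$ points. See Roelant, Van Aelst and Willems (2009) and equation (8) of Hubert, Debruyne and Rousseeuw (2017). □

**Remark 2.2** Case (A), like Zuo's proof, uses a dataset with a vanishing projected scale. Although the theorem does not require it, such datasets can be avoided by running the rescaling argument with $t\to0$.

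A hyperplane containing $c$ original points is their affine hull, for otherwise some hyperplane would contain $c+1$. There are thus finitely many such hyperplanes. Choose orthonormal coordinates in which one of them is $H=e^\perp$ and the origin lies on none of the others. For $0\le t\le1$, obtain $Z^t$ by replacing $m=h-c$ fixed points outside $H$ with $te$. For $t>0$ let $Y^t=A_t^{-1}Z^t$.

In $Y^t$, the $c$ points of $H$ and the $m$ copies of $e$ form $h$ points that do not depend on $t$ and affinely span $\mathbf{R}^d$. Any other set of $h$ indices selects from $Z^0$ either at least $c+1$ original points, or the origin and $c$ original points not all on $H$. In neither case do the selected points lie on a hyperplane. For small $t$, the corresponding points of $Z^t$ therefore have width bounded away from zero in all directions. The same holds in $Y^t$, since $\|A_t^{-1}a\|\ge\|a\|$.

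So all $Y^t$ with $t$ small lie in a single family $\mathcal F(R,\delta)$. Lemma 2.1 and equivariance give $\sigma(e'Z^t)\to0$ and $e'V(Z^t)e\to0$, while every projection of $Z^t$ has positive $\mathrm{MAD}_k$. Theorem 2.1 thus holds however $T$ and $V$ are defined at datasets with a vanishing projected scale. □
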